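# The Sample Complexity of Distributionally Robust Control of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rollouts are needed to learn a Wasserstein distributionally robust controller for a finite-horizon quadratic cost when both the dynamics and the disturbance covariance are unknown. The plant may be unstable, time-varying, partially observed and of any order. Its Gaussian noise may be arbitrarily correlated in time, and every experiment must respect a cost budget. For a rollout with $m$ input and $p$ output coordinates and an ambiguity radius $\rho$, the minimax number of rollouts for relative suboptimality $\varepsilon$ is of order

$$\frac{m^2+p+\min\{\rho\sqrt p,\ p/\varepsilon\}}{\varepsilon},$$

apart from an additive start-up term. The constants are absolute, and the conditioning of the plant enters only the start-up term, logarithmically. Robustness thus costs no more than a constant factor in data up to an explicit radius, while the $\mathcal H_\infty$ limit requires order $\varepsilon^{-2}$ rollouts. The algorithm solves one convex program per round and returns a deterministic linear controller. We also give a two-sided performance certificate computed from data alone.

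## I. Introduction

A controller learned from data faces three errors at once: the model is estimated, the disturbance law is estimated, and the deployment environment differs from the training one. Data are also costly, because each rollout is run on the physical plant. The basic question is how many affordable rollouts it takes to obtain, and to certify, a nearly optimal robust controller.

Herceg and Antunes [1] combine PAC-Bayesian analysis, Wasserstein ambiguity and System Level Synthesis (SLS) [2] to certify randomized controllers under distribution shift. They assume known dynamics and a Lipschitz loss, and they list model uncertainty and squared costs as future work. Later PAC-Bayesian certificates cover quadratic costs without shift [3] and unknown systems [4]. Micheli, Tsiamis and Lygeros [5] guard against model mismatch and distributional ambiguity together. For known dynamics, Martin and Belgioioso [6] bound the loss of a robust design relative to the nominal oracle, with a sample size exponential in the disturbance dimension. With a known model and a Gaussian nominal law, linear controllers are optimal [7], [8]. To our knowledge, no matching upper and lower bounds were available for learning the optimal robust controller.

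More is known without distribution shift. Robust synthesis gives excess cost of order $n^{-1/2}$ from $n$ rollouts [9]. Mania, Tu and Recht [10] improve this to $n^{-1}$ by certainty equivalence, and they ask for minimax rates as a way to compare nominal and robust designs. The optimal dimension dependence is known for online state feedback [11]. These bounds are multiplied by system-theoretic constants, and fragile plants can be very hard to learn in infinite-horizon formulations [12], [13].

In this work we show that such multiplicative constants disappear over a finite horizon, once accuracy and experimental effort are both measured relative to the control cost. The algorithm alternates closed-loop identification and redesign, a classical strategy [14]. It uses a triangular factorization of trajectory data, as in [15], and damped updates, as in [16]. The main difficulty is that the robust cost is neither uniformly smooth nor uniformly strongly convex as $\rho$ grows. We overcome it with a midpoint inequality, related in spirit to the use of averaging for the square loss in [17].

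**Contributions:** Theorem 1 gives the minimax sample complexity for all dimensions and radii. Its lower bound allows adaptive experiments and nonlinear controllers. Theorem 2 gives a certificate that needs no prior, model or noise covariance. Corollary 1 extends the upper bound to sub-Gaussian noise, with a weaker dimension dependence.

Section II sets up the problem. Section III states the main theorem and proves two perturbation inequalities. Section IV gives the algorithm and the certificate, and Section V gives the hard examples.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\dagger$ denotes the pseudoinverse. $\operatorname{chol}(\Sigma)$ is the lower triangular Cholesky factor with positive diagonal. The constants $c,C$ and those in $O(\cdot)$ are absolute.

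## II. Problem formulation

### A. System dynamics and control

Fix a horizon $T\ge1$. Stack the outputs $y(0),\dots,y(T)\in\mathbb R^{n_y}$ into $y\in\mathbb R^p$ and the inputs $u(0),\dots,u(T-1)\in\mathbb R^{n_u}$ into $u\in\mathbb R^m$. Subscripts on these vectors denote scalar coordinates. The trajectory $z=(y(0),u(0),y(1),\dots,y(T))$ has dimension $D=p+m$. The plant is

$$y=Gu+L\xi,\qquad \xi\sim\mathcal D=\mathcal N(0,I_p).\tag{1}$$

Here $G$ is strictly causal and $L$ is lower triangular with positive diagonal. Both are unknown. Every strictly causal linear system with zero-mean Gaussian noise has this form, provided its free response has a nonsingular covariance $LL^\top$. We write (1) as $\Xi z=\xi$.

A controller $K$ is a measurable map in which $u(t)$ depends on $y(0),\dots,y(t)$. The rollout loss is $\|Wz\|^2$ for a known matrix $W$. A linear controller gives $z=\Phi_K\xi$, and the weighted closed-loop maps $M_K=W\Phi_K$ form an affine set.

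### B. Distributional robustness and Wasserstein distance

Let $\mathsf W_2$ be the type-2 Wasserstein distance. The robust risk is

$$R_\rho(K)=\sup_{\mathsf W_2(\mathcal D',\mathcal D)\le\rho}\ \mathbb E_{\xi\sim\mathcal D'}\|Wz\|^2 .$$

We write $R=R_0$ for the nominal risk and $R_\rho^\star$ for the infimum of $R_\rho$ over all controllers.

The radius is measured in standard deviations. For a fully observed state-space model, this is the Wasserstein ball for the Mahalanobis norm of the stacked disturbance $w$. If $w$ has covariance $\sigma^2I$, it is the Euclidean Wasserstein ball of radius $\sigma\rho$. We use this normalization because data do not determine $w$ when the dynamics are unknown. For example, the term $ax(0)$ in $x(1)=ax(0)+u(0)+w(0)$ can be absorbed into a correlated disturbance.

Define

$$N(M)=\max_{\|V\|_F\le\rho}\|M(I+V)\|_F .$$

This norm is invariant under orthogonal multiplication on either side. A square contraction is an average of orthogonal matrices, which gives the first bound below for square $A,E$. The second follows from the definition:

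$$N(AME)\le\|A\|\,N(M)\,\|E\|,\qquad (1+\rho)\|M\|\le N(M)\le(1+\rho)\|M\|_F.\tag{2}$$

The next facts are known [7], [8], [18]. We include the short proof.

**Proposition 1 (Worst-case risk).**

(i) If $P\prec I$ is symmetric and $\mathsf W_2(\mathcal D',\mathcal D)\le\rho$, then $\mathbb E_{\mathcal D'}[\xi^\top P\xi]\le\rho^2+\operatorname{tr}[(I-P)^{-1}-I]$.

(ii) Let $\rho>0$ and $Q=M^\top M\ne0$. Choose $\gamma_0>\|Q\|$ so that $V_0=Q(\gamma_0I-Q)^{-1}$ has $\|V_0\|_F=\rho$. Then $V_0\succeq0$ is the unique maximizer defining $N(M)$, and $N(M)^2=\gamma_0(\rho^2+\operatorname{tr}V_0)$.

(iii) $R_\rho(K)=N(M_K)^2$ for linear $K$, and a linear controller attains $R_\rho^\star$.

*Proof.* For all $x,x'$,

$$x'^\top Px'-\|x'-x\|^2\le x^\top[(I-P)^{-1}-I]x,$$

with equality only at $x'=(I-P)^{-1}x$. Integrating over a coupling gives (i). The law of $(I+V)\xi$ lies in the ball whenever $\|V\|_F\le\rho$. For $P=Q/\gamma_0$, equality holds exactly at $V=V_0$. This proves (ii) and the formula in (iii), the cases $\rho=0$ and $M=0$ being immediate.

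Let $K^\star$ minimize $N(M_K)$ over linear controllers. We may assume $M_{K^\star}\neq0$. Let $V_0$ be its maximizer, with $V_0=0$ if $\rho=0$. By uniqueness and Danskin's theorem, $K^\star$ also minimizes the convex quadratic $\|M_K(I+V_0)\|_F^2$. It is therefore the best linear controller for the Gaussian law of $(I+V_0)\xi$. Under a Gaussian law, projecting any causal input onto linear functions of the noise preserves causality and cannot increase the cost. Hence $K^\star$ is best among all controllers for this law, and $R_\rho^\star\ge R_\rho(K^\star)$. ∎

### C. Probability

Let $B$ be the Cholesky factor of the empirical second-moment matrix of $n\ge D$ independent $\mathcal N(0,I_D)$ vectors. By Bartlett's decomposition [19, Thm. 3.2.14], its entries are independent, with $\sqrt nB_{ij}\sim\mathcal N(0,1)$ for $i>j$ and $nB_{ii}^2\sim\chi^2_{n-i+1}$. Thus $\|\mathbb EB-I\|\le D/n$, and the entries of $B^\circ=B-\mathbb EB$ are sub-Gaussian with variance proxy $1/n$.

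For fixed matrices $P,P'$ and $\iota\ge1$, the following hold with probability at least $1-e^{-\iota}$:

$$\begin{aligned}\|PB^\circ P'\|_F&\le C\sqrt{\iota/n}\,\|P\|_F\|P'\|_F,\\ \|PB^\circ P'\|&\le C\sqrt{\iota/n}\,\big(\|P\|_F\|P'\|+\|P\|\|P'\|_F\big).\end{aligned}\tag{3}$$

These are standard norm concentration and the tail form of the sub-Gaussian Chevet inequality [20, Secs. 6.3, 8.6, 8.7].

### D. Problem statement

A learner runs rollouts with independent disturbances drawn from $\mathcal D$. For each rollout it chooses a causal, possibly randomized policy based on earlier trajectories. At the end it returns a controller $\widehat K$.

**Assumption 1 (Baseline and budget).** The learner is given a linear controller $K_0$, a budget $b>0$ and a number $\kappa\ge4$ such that:

(i) $R(K_0)\le b$, and $R(K^\star)\le b$ for some optimal linear controller $K^\star$;

(ii) $R_\rho(K_0)\le\kappa R_\rho^\star$, and the map $v\mapsto Wz$ obtained with $u=K_0y+v$ and $\xi=0$ is injective with singular values in $[1/\kappa,\kappa]$.

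Part (i) says that we can afford to run the baseline and the controller we seek. It holds with $b=R(K_0)$ when $\rho=0$, and always with $b=R_\rho(K_0)$. Part (ii) may be very crude, since only $\log\kappa$ will matter.

**Definition 1.** A rollout is *affordable* if the chosen policy has nominal expected loss at most $2b$. A learner is *$(\varepsilon,\delta)$-correct* if, for every plant satisfying Assumption 1, with probability at least $1-\delta$ all its rollouts are affordable and $R_\rho(\widehat K)\le(1+\varepsilon)R^\star_\rho$.

We seek the fewest rollouts with which a learner can be $(\varepsilon,\delta)$-correct. Without the budget, very large inputs would reveal $G$ to any accuracy.

## III. Minimax sample complexity

Define

$$d(\varepsilon)=m^2+p+\min\{\rho\sqrt p,\ p/\varepsilon\}.$$

**Theorem 1 (Sample complexity).** Fix any $T,n_y,n_u\ge1$, $\rho\ge0$ and $\kappa\ge4$.

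(a) For all $W,K_0,b$ and $\varepsilon,\delta\in(0,1)$, the learner of Section IV is $(\varepsilon,\delta)$-correct. It returns a linear controller, and its number of rollouts is at most

$$C\,\frac{d(\varepsilon)}{\varepsilon}\log\frac2\delta+C\,(m^2+p)\log\kappa\,\log\frac{2\log\kappa}{\delta}.$$

(b) For every $\varepsilon\le1/32$ there are $W,K_0,b$ for which every $(\varepsilon,1/10)$-correct learner needs at least $c\,\big(d(\varepsilon)/\varepsilon+\log\kappa\big)$ rollouts.

**Remark 1 (Interpretation).** At $\delta=1/10$ the bounds match up to an absolute constant whenever $\log\kappa\,\log\log\kappa\le1/\varepsilon$. There are three regimes.

- For $\rho\le(m^2+p)/\sqrt p$, the complexity is $(m^2+p)/\varepsilon$, the same as for nominal control.
- Between this radius and $\sqrt p/\varepsilon$, it is $\rho\sqrt p/\varepsilon$.
- For $\rho\ge\sqrt p/\varepsilon$, it is $m^2/\varepsilon+p/\varepsilon^2$. Here $N(M)$ is within a factor $1+\varepsilon$ of $\rho\|M\|$, so the problem is finite-horizon $\mathcal H_\infty$ control.

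The term $m^2/\varepsilon$ pays for learning how the inputs act. It keeps the fast rate even in the last regime.

Part (a) is proved in Section IV and part (b) in Section V. The upper bound rests on two inequalities. The first shows that a relative error in a half step has only a second-order effect, uniformly in $\rho$.

**Proposition 2 (Perturbed midpoints).** If $A,E$ are square and $\|A\|,\|E\|\le e\le1$, then

$$N\Big(M_0+\tfrac12(I+A)(M_1-M_0)(I+E)\Big)^2\le(1+36e^2)\,\frac{N(M_0)^2+N(M_1)^2}{2}.$$

*Proof.* Put $\bar M=(M_0+M_1)/2$, $H=(M_1-M_0)/2$, $N_i=N(M_i)$ and $\nu^2=(N_0^2+N_1^2)/2$. Then $N(\bar M),N(H)\le\nu$. The matrix on the left is $\bar M+\Delta$, where $\Delta=AH+HE+AHE$ satisfies $N(\Delta)\le3e\nu$.

Choose $V\succeq0$ with $\|V\|_F=\rho$ attaining $N(\bar M+\Delta)$, and let $U=I+V$. Put $g_i=N_i^2-\|M_iU\|_F^2\ge0$. The parallelogram law gives

$$g^2:=\nu^2-\|\bar MU\|_F^2=\|HU\|_F^2+\tfrac12(g_0+g_1).$$

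Since $U^2\succeq I$ and $U^2\succeq V^2$, each of $\|H\|_F$, $\|HV\|_F$ and $\|HU\|_F$ is at most $g$. We claim that

$$|\langle\bar MU,HF\rangle|\le3\nu g\qquad\text{whenever }\|F\|_F\le\rho.\tag{4}$$

First let $F\perp V$ and $\|F\|_F=\rho$. The matrices $V_t=V\cos t+F\sin t$ have Frobenius norm $\rho$, so $f(t)=\|M_i(I+V_t)\|_F^2$ is at most $N_i^2$. By (2),

$$f''(t)\ge-2\langle M_i(I+V_t),M_iV_t\rangle\ge-2N_i^2.$$

Hence $tf'(0)-N_i^2t^2\le g_i$ for all real $t$. Maximizing over $t$ gives $|\langle M_iU,M_iF\rangle|\le N_i\sqrt{g_i}$. Now

$$\langle\bar MU,HF\rangle=\tfrac12\langle M_1U,M_1F\rangle-\tfrac12\langle M_0U,M_0F\rangle-\langle HU,\bar MF\rangle .$$

By Cauchy–Schwarz, the first two terms together have absolute value at most $\nu g$. The third has absolute value at most $g\rho\|\bar M\|\le\nu g$. For $F=V$, the left side of (4) is directly at most $\nu g$. Splitting a general $F$ into components along and orthogonal to $V$ proves (4).

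Since $\|EV\|_F\le e\rho$, we obtain

$$\begin{aligned}\langle\bar MU,\Delta U\rangle&=\langle\bar MU,\ AHU+HE+HEV+AHEU\rangle\\&\le e\nu g+e\nu g+3e\nu g+e^2\nu^2 .\end{aligned}$$

Therefore $N(\bar M+\Delta)^2\le\nu^2-g^2+10e\nu g+11e^2\nu^2\le(1+36e^2)\nu^2$. ∎

The second inequality bounds the curvature of the risk at one fixed closed-loop map. It is the only source of the dependence on $\rho$.

**Proposition 3 (Curvature at a fixed map).** Fix a matrix $X$ with $p$ columns and $\tau\in(0,1]$. There is $V\succeq0$ with $\|V\|_F\le\rho$ and $\|V\|\le1/\tau$ such that the following holds for $S=I+V$. If

$$\|E\|^2\le\tau,\qquad\|S^{1/2}ES^{1/2}\|\le\tfrac18,\qquad\|VES^{1/2}\|_F^2+\|VE^\top S^{1/2}\|_F^2\le\tau\rho^2,\tag{5}$$

then $\tfrac12N(X+2XE)^2+\tfrac12N(X-2XE)^2\le(1+37\tau)N(X)^2$.

*Proof.* If $\rho=0$ or $X=0$, take $V=0$ and use the parallelogram law. Otherwise take $\gamma_0,V_0$ from Proposition 1 for $X$, and set

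$$\gamma=(1+\tau)\gamma_0,\qquad P=X^\top X/\gamma,\qquad S=(I-P)^{-1},\qquad V=S-I=PS.$$

Then $0\preceq V\preceq V_0$, $\|V\|\le1/\tau$ and $\gamma(\rho^2+\operatorname{tr}V)\le(1+\tau)N(X)^2$.

Let $\Delta=PE+E^\top P$ and $\Omega=S^{1/2}\Delta S^{1/2}$. Since $P$ is a contraction commuting with $S$, we have $\|\Omega\|\le1/4$. The Gram matrix of $X\pm2XE$ is $\gamma(P\pm2\Delta)+4E^\top X^\top XE$. Proposition 1(i) and (2) give

$$N(X\pm2XE)^2\le\gamma\big(\rho^2+\operatorname{tr}[S(I\mp2\Omega)^{-1}-I]\big)+4\tau N(X)^2 .$$

The two inverses average to $(I-4\Omega^2)^{-1}\preceq I+\frac{16}3\Omega^2$. Moreover,

$$S^{1/2}\Omega=VES^{1/2}+VE^\top S^{1/2}P+E^\top S^{1/2}P.$$

By (5) and $\operatorname{tr}(SP^2)\le\operatorname{tr}V$, it follows that $\operatorname{tr}(S\Omega^2)\le3\tau(\rho^2+\operatorname{tr}V)$. The average in the statement is thus at most $[(1+16\tau)(1+\tau)+4\tau]N(X)^2$. ∎

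## IV. System level coordinates and tractable learning

### A. Closed-loop identification

A *probing policy* is a matrix $\Pi\in\mathbb R^{m\times D}$ whose $j$th row has a positive coefficient on $u_j$ and vanishes on later coordinates of $z$. It is run by drawing $\eta\sim\mathcal N(0,I_m)$ and solving $\Pi z=\eta$ forward in time. Setting $\eta=0$ gives a linear controller $K_\Pi$.

Interleave the rows of $\Xi$ and $\Pi$ chronologically. The resulting matrix is lower triangular with positive diagonal. Call its inverse $Z$. Then $z=Z(\xi,\eta)$, with $(\xi,\eta)$ interleaved in the same way, and we write

$$Wz=X\xi+Y\eta.$$

Thus $X=M_{K_\Pi}$, and the policy has expected loss $\|X\|_F^2+\|Y\|_F^2$. Every linear controller $K$ satisfies $M_K=X+Y\Theta$ for the causal matrix $\Theta=\Pi\Phi_K$.

From a batch of $n\ge D$ rollouts $z^1,\dots,z^n$, compute

$$\widehat Z=\operatorname{chol}\Big(\frac1n\sum_i z^i(z^i)^\top\Big).$$

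The estimated plant $\widehat\Xi$ consists of the output rows of $\widehat Z^{-1}$. Uniqueness of the Cholesky factor gives

$$\widehat Z=ZB,\tag{6}$$

with $B$ as in Section II-C. The law of this relative error does not depend on the plant or the policy.

From now on, block indices $1$ and $2$ refer to the coordinates of $\xi$ and $\eta$. Define $\widehat X,\widehat Y$ as we defined $X,Y$, with $\widehat\Xi$ in place of $\Xi$. If $\widehat Z^{-1}z=(\hat\xi,\hat\eta)$, then $(\Xi z,\Pi z)=B(\hat\xi,\hat\eta)$. Eliminating $\hat\eta$ gives

$$\widehat X=X(I+E),\qquad \widehat Y=Y+XB_{12}B_{22}^{-1},\qquad E=B_{11}-I-B_{12}B_{22}^{-1}B_{21}.\tag{7}$$

### B. A certificate computed from data

Let $\beta$ be the $(1-\delta)$-quantile of $\|B-I\|$. It depends only on $n,D,\delta$, and (3) gives $\beta\le C\sqrt{D\log(2/\delta)/n}$. Let $\widehat\Phi_K$ be the closed-loop map of $K$ on the estimated plant, and set $e_K=\beta\|\widehat Z^{-1}\widehat\Phi_K\|$.

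**Theorem 2 (Two-sided certificate).** With probability at least $1-\delta$, simultaneously for all $\rho\ge0$ and all linear $K$ with $e_K<1$,

$$\frac{N(W\widehat\Phi_K)^2}{(1+e_K)^2}\le R_\rho(K)\le\frac{N(W\widehat\Phi_K)^2}{(1-e_K)^2}.$$

On the same event, $e_{K_\Pi}\le\sqrt2\beta$ if $\beta\le1/2$.

*Proof.* Suppose $\|B-I\|\le\beta$. Every trajectory with $u=Ky$ satisfies $z=\Phi_K\Xi z$. Together with $\widehat\Xi\widehat\Phi_K=I$, this gives

$$\widehat\Phi_K-\Phi_K=\Phi_K(\Xi-\widehat\Xi)\widehat\Phi_K.$$

By (6), $\Xi-\widehat\Xi$ consists of the output rows of $(B-I)\widehat Z^{-1}$. Hence (2) yields $N(W\widehat\Phi_K-M_K)\le e_KN(M_K)$, and the bounds follow. For $K=K_\Pi$, the two row blocks of $\widehat Z^{-1}\widehat\Phi_K$ are $I$ and $-B_{22}^{-1}B_{21}$. The latter has norm at most one. ∎

A final batch of $O(D\varepsilon^{-2}\log(2/\delta))$ rollouts therefore certifies the risk of the learned controller within a factor $1+\varepsilon$. The argument works for any orthogonally invariant norm. It therefore also covers the norm loss and type-1 distance used in [1], with the ball taken around the law of $\xi$.

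### C. One round of learning

Replace $W$ by $W/\sigma$, where $\sigma^2=b/(4m)$. The budget becomes $b=4m$. A round updates $\Pi$ in three steps.

1. Run two batches of $n$ rollouts. Compute $\widehat X,\widehat Y$ from the first and an estimated plant $\widehat\Xi'$ from the second.

2. In a *calibration round*, set $\Theta=0$. In an *improvement round*, set $\Theta=\widehat\Theta/4$, where $\widehat\Theta$ solves
$$\underset{\Theta'\ \text{causal}}{\text{minimize}}\ \ N(\widehat X+\widehat Y\Theta')\quad\text{subject to}\quad\|\widehat X+\widehat Y\Theta'\|_F\le1.18\sqrt b.\tag{8}$$
If (8) is infeasible, set $\Theta=0$.

3. Set $\Gamma=\operatorname{chol}\big((\widehat Y^\top\widehat Y+I/4)^{-1}\big)$ and $\Pi_+=\Gamma^{-1}(\Pi-\Theta\widehat\Xi')$.

Causality of $\Theta$ and triangularity of $\Gamma$ make $\Pi_+$ a probing policy. The matrix $\Gamma$ reshapes the probing signal so that all its directions eventually have comparable cost. The invariant will be

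$$\|X\|_F\le1.2\sqrt b,\qquad\|Y\|\le\sqrt2.\tag{9}$$

It implies affordability, since $1.44b+2m\le2b$. Let $a=1/\sigma_{\min}(Y)$, and mark the quantities belonging to $\Pi_+$ with a plus sign.

**Proposition 4 (Progress).** There are absolute constants $\tau_0,C_0,C_1>0$ with the following property. Let $\tau\le\tau_0$, $\delta'\in(0,1)$ and $n\ge C_0\,d(\tau)\,\tau^{-1}\log(2/\delta')$. Assume (9) and $a<\infty$, and assume $a\le4$ in an improvement round. With probability at least $1-\delta'$, the new policy satisfies (9) and $a_+\le1+2a/3$. On this event, a calibration round has $X_+=X$, and an improvement round has

$$N(X_+)^2\le(1+C_1\tau)\Big(\tfrac{15}{16}N(X)^2+\tfrac1{16}R^\star_\rho\Big).\tag{10}$$

*Proof.* We take $\tau_0$ small and $C_0$ large.

*Step 1: concentration.* Let $B,B'$ be the matrices in (6) for the two batches. Take $V,S$ from Proposition 3 for $X$. Then $\operatorname{tr}S\le d(\tau)$ and $\|S\|\le2/\tau$. Also $D\le d(\tau)$ and $\|X\|_F\le2.4\sqrt m$. By (3), with probability at least $1-\delta'$, the matrix $B_{11}^\circ$ satisfies (5) and

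$$\|B-I\|\le\sqrt\tau,\qquad\|B'-I\|\le\sqrt\tau,\qquad\|XB_{12}\|_F\le\sqrt\tau,$$

$$\|\Theta(B_{11}')^{-1}B'_{12}\|_F\le\sqrt{\tau/m}\;\|\Theta(B_{11}')^{-1}\|_F.\tag{11}$$

For (11) we condition on the first batch and on $B'_{11}$, which are jointly independent of $B'_{12}$. We work on this event.

By (7), $\|E\|$ and $\|\widehat Y-Y\|$ are $O(\sqrt\tau)$, and $\|E-B^\circ_{11}\|=O(\tau)$. Define the convex function $h(t)=N(X+tXE)^2$. Proposition 3 and (2) give

$$\tfrac12h(2)+\tfrac12h(-2)\le(1+O(\tau))N(X)^2.\tag{12}$$

*Step 2: feasibility.* In an improvement round, write $M^\star=M_{K^\star}=X+Y\Theta^\star$. Since $a\le4$ and $\|M^\star\|_F\le\sqrt b$, we have $\|\Theta^\star\|_F=O(\sqrt b)$. Therefore

$$\|\widehat X+\tfrac14\widehat Y\Theta^\star\|_F\le\|\tfrac34X+\tfrac14M^\star\|_F+O(\sqrt{\tau b})\le(1.15+O(\sqrt\tau))\sqrt b,$$

so $\Theta^\star/4$ is feasible in (8). Let $\widehat M=\widehat X+\widehat Y\widehat\Theta$. The constraint in (8) and $\sigma_{\min}(\widehat Y)\ge1/5$ imply $\|\Theta\|_F=O(\sqrt m)$. This bound is trivial in a calibration round.

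*Step 3: the new closed loop.* Put $\eta=\Pi z$ and $\eta_+=\Pi_+z$. By (6), $\widehat\Xi'z=(B'^{-1})_{11}\xi+(B'^{-1})_{12}\eta$. Define

$$E'=(B'^{-1})_{11}-I,\qquad\Lambda=\Theta(B'^{-1})_{12}=-\Theta(B'_{11})^{-1}B'_{12}(B'^{-1})_{22}.$$

Both have norm $O(\sqrt\tau)$, the latter by (11). The update reads $(I-\Lambda)\eta=\Theta(I+E')\xi+\Gamma\eta_+$. With $Y'=Y(I-\Lambda)^{-1}$, we get

$$X_+=X+Y'\Theta(I+E'),\qquad Y_+=Y'\Gamma,\qquad\|Y'-\widehat Y\|=O(\sqrt\tau).\tag{13}$$

*Step 4: the invariants.* Since $\|\widehat Y\Gamma\|\le1$ and $\|\Gamma\|\le2$, we have $\|Y_+\|\le1+O(\sqrt\tau)\le\sqrt2$. If $x=\Gamma v$, then $\|v\|^2=\|\widehat Yx\|^2+\|x\|^2/4$ and $\|x\|\le(1+\|\Lambda\|)\,a\,\|Y'x\|$. Hence

$$\|v\|\le\|Y'x\|+\big(\tfrac12+O(\sqrt\tau)\big)\|x\|\le(1+\tfrac23a)\|Y_+v\|.$$

In a calibration round $X_+=X$. In an improvement round,

$$\|X_+\|_F\le\|\tfrac34X+\tfrac14\widehat M\|_F+O(\sqrt{\tau b})\le(1.195+O(\sqrt\tau))\sqrt b\le1.2\sqrt b.$$

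*Step 5: contraction.* The matrices $A=(\widehat Y-Y)Y^\dagger$ and $A'=(Y'-\widehat Y)\widehat Y^\dagger$ have norm $O(\sqrt\tau)$. They satisfy $\widehat Y=(I+A)Y$ and $Y'=(I+A')\widehat Y$. By (7) and (13),

$$\begin{aligned}\widehat X+\tfrac14\widehat Y\Theta^\star&=\tfrac12(X+2XE)+\tfrac12\Big[X+\tfrac12(I+A)(M^\star-X)\Big],\\ X_+&=\tfrac12(X-XE)+\tfrac12\Big[\widehat X+\tfrac12(I+A')(\widehat M-\widehat X)(I+E')\Big].\end{aligned}$$

Apply convexity of $N^2$ to each line and Proposition 2 to each bracket. Since $\widehat\Theta$ is optimal in (8),

$$\begin{aligned}N(\widehat M)^2&\le\tfrac12h(2)+\tfrac14(1+O(\tau))\big(h(0)+R^\star_\rho\big),\\ N(X_+)^2&\le\tfrac12h(-1)+\tfrac14(1+O(\tau))\big(h(1)+N(\widehat M)^2\big).\end{aligned}$$

Together these give

$$N(X_+)^2\le(1+O(\tau))\Big[\tfrac12h(-1)+\tfrac14h(1)+\tfrac18h(2)+\tfrac1{16}h(0)+\tfrac1{16}R_\rho^\star\Big].$$

The weights on $h$ sum to $15/16$, and the weighted sum of its arguments is zero. Bounding $h$ by its chord on $[-2,2]$ shows that these four terms total at most $\frac{15}{32}(h(2)+h(-2))$. Now (12) gives (10). ∎

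### D. The complete algorithm

*Proof of Theorem 1(a).* Start from $\Pi z=(\kappa/\sigma)(u-K_0y)$. By Assumption 1, the invariant (9) holds and $a\le\kappa^2$. Put $\bar\tau=\min\{\tau_0,1/(64C_1)\}$. Every round uses the batch size of Proposition 4.

First run $\lceil5\log\kappa\rceil$ calibration rounds with $\tau=\bar\tau$. After $k$ rounds, $a\le3+(2/3)^k\kappa^2$. Hence $a\le4$ at the end of calibration and in all later rounds. The controller is still $K_0$.

Let $\varepsilon_k=\kappa(63/64)^k$, and let $\bar k$ be the first index with $\varepsilon_{\bar k}\le\varepsilon$. For $k=0,\dots,\bar k-1$, run an improvement round with $\tau=\bar\tau\min\{\varepsilon_k,1\}$. We have

$$\Big(1+\frac{\min\{\varepsilon_k,1\}}{64}\Big)\Big(1+\frac{15}{16}\varepsilon_k\Big)\le1+\varepsilon_{k+1}.$$

By (10) and induction, $R_\rho(K_\Pi)\le(1+\varepsilon_k)R^\star_\rho$ after $k$ improvement rounds. Return the last $K_\Pi$.

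There are $O(\log\kappa)$ rounds with $\tau=\bar\tau$. Divide a failure probability of $\delta/2$ equally among them. Since $d(\bar\tau)=O(m^2+p)$, they contribute the second term of the bound.

Give each remaining round $k=\bar k-1-j$ the failure probability $2^{-j-2}\delta$. In that round $\varepsilon_k\ge(64/63)^j\varepsilon$ and $d(\tau)=O(d(\varepsilon))$. These rounds use at most

$$C\,\frac{d(\varepsilon)}\varepsilon\sum_{j\ge0}\Big(\frac{63}{64}\Big)^j\Big(\log\frac2\delta+j+2\Big)$$

rollouts, which gives the first term. A union bound completes the proof. ∎

The proof does not use the optimality of $K^\star$. The same guarantee holds relative to any linear $K$ with $R(K)\le b$ and $R_\rho(K_0)\le\kappa R_\rho(K)$.

**Corollary 1 (Sub-Gaussian disturbances).** Let $\mathcal D$ be an unknown law with $\mathbb E\xi\xi^\top=I$ and sub-Gaussian norm at most a known $s\ge1$. Let $R^\star_\rho$ be the optimum over linear controllers. Then Theorem 1(a) holds with $d(\varepsilon)$ replaced by

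$$\tilde d(\varepsilon)=s^4D\log^2\!D\,\big(m+\min\{\rho,1/\varepsilon\}\big)$$

and with $m^2+p$ replaced by $\tilde d(1)$.

*Proof.* The formula $R_\rho(K)=N(M_K)^2$ uses only second moments, so only Step 1 of Proposition 4 changes. For $n\ge\iota D$, covariance concentration [20, Sec. 4.7] gives $\|BB^\top-I\|\le Cs^2\sqrt{\iota D/n}$ with probability at least $1-e^{-\iota}$. Every triangular matrix $B$ with positive diagonal satisfies $\|B-I\|\le C\log D\,\|BB^\top-I\|$ [21]. The new batch size therefore ensures

$$\|B-I\|^2,\ \|B'-I\|^2\le\frac{c\,\tau}{m+\min\{\rho,1/\tau\}}.$$

Since $\|S\|\le1+\min\{\rho,1/\tau\}$, all conditions of Step 1 follow from submultiplicativity, with $B_{11}-I$ in place of $B_{11}^\circ$. ∎

**Remark 2 (Computation).** There are $O(\log(\kappa/\varepsilon))$ rounds. Each needs standard linear algebra and at most one solution of the convex program (8), which has at most $mp$ variables. By Proposition 1, $N$ and its gradient can be evaluated with an eigendecomposition and a scalar root search.

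## V. Hard examples

We prove Theorem 1(b) with three families of plants, and then choose the family that gives the largest bound. In all of them $K_0=0$ and $y_i=\xi_i$ for $i<p$, so only the last output is unknown. We first record a version of Assouad's argument for adaptive designs, in the style of [22], [23].

**Proposition 5 (Adaptive regression).** Let $\theta$ be uniform on $\{\pm r/\sqrt q\}^q$. In each of $n$ steps, a vector $x\in\mathbb R^q$ and side information are drawn from a law that, given the past, does not depend on $\theta$. Assume $\mathbb E[\|x\|^2\mid\text{past}]\le\mathcal E$. These are observed together with $\theta^\top x$ plus fresh standard Gaussian noise. If an estimator satisfies $\|\hat\theta-\theta\|^2\le3r^2/4$ with probability at least $0.9$, then $n\ge q^2/(100r^2\mathcal E)$.

*Proof.* On the success event, $\hat\theta\ne0$ and $\hat\theta^\top\theta\ge\frac12(\|\hat\theta\|^2+r^2/4)\ge r\|\hat\theta\|/2$. The expected cosine between $\hat\theta$ and $\theta$ is therefore at least $0.45-0.1=0.35$.

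Let $s_i$ be the sign of $\theta_i$, and let $t_i$ be the total variation distance between the laws of the data given $s_i=1$ and given $s_i=-1$. Then $\mathbb E\,|\mathbb E[s_i\mid\text{data}]|=t_i$. By Cauchy–Schwarz, the expected cosine is at most $(q^{-1}\sum_it_i)^{1/2}$.

Flipping $s_i$ changes the law of the data by a Kullback–Leibler (KL) divergence of $(2r^2/q)\,\mathbb E\sum_{\text{steps}}x_i^2$. Convexity and Pinsker's inequality give $q^{-1}\sum_it_i\le(r^2n\mathcal E/q^2)^{1/2}$. The claim follows from $0.35^4>1/100$. ∎

### A. Unknown input directions

Take the loss $\|u\|^2+y_p^2$ and the plant

$$y_p=\xi_1+\theta^\top u+\xi_p,\qquad\theta\in\{\pm r/\sqrt m\}^m,\qquad r^2=8\varepsilon\le\tfrac14.$$

Stretch $\mathcal D$ by the factor $1+\rho$ in the direction of $\xi_1+\xi_p$. The resulting law lies in the ball, and under it $\xi_1+\xi_p$ has variance $2(1+\rho)^2$. For any controller of finite risk, let $k=\mathbb E[(\xi_1+\xi_p)u]/(1+\rho)^2$ under this law. The vector $k$ does not depend on $\theta$, and $\mathbb E\|u\|^2\ge(1+\rho)^2\|k\|^2/2$. Hence

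$$R_\rho(K)\ge(1+\rho)^2\big(2+2\theta^\top k+\tfrac12\|k\|^2\big).\tag{14}$$

On the other hand, the controller $u=-\theta y_1$ and (2) give

$$R_\rho^\star\le(1+\rho)^2(2-r^2+r^4)\le(1+\rho)^2(2-\tfrac34r^2).$$

Every $(1+\varepsilon)$-optimal controller therefore has $2\theta^\top k+\|k\|^2/2\le-r^2/2$. Equivalently, $\|\theta+k/2\|^2\le3r^2/4$.

We check Assumption 1 with $b=4$. We have $R(K_0)=2$ and $R_\rho(K_0)=2(1+\rho)^2$, while (14) gives $R_\rho^\star\ge\frac32(1+\rho)^2$. The singular values in part (ii) lie in $[1,2]$. By (2), an optimal linear controller stays optimal if we delete its gains on all outputs except $y_1$. Its closed-loop map $M$ then has rank at most two, so $\|M\|_F^2\le2\|M\|^2\le4$.

The learner can compute $\mathbb E\|u\|^2$ for a proposed policy without knowing $\theta$. Replace every policy for which it exceeds $2b=8$ by $u=0$. This does not alter successful runs. Proposition 5 with $x=u$, $q=m$, $\mathcal E=8$ and $\hat\theta=-k/2$ gives

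$$n\ge c\,m^2/\varepsilon.$$

### B. Unknown disturbance correlations

Let $\zeta=(y(0),\dots,y(T-1))$, which has dimension $q\ge p/2$. Fix $\alpha\in[0,1)$ and $r\le1$. Take the loss $\alpha^2\|\zeta\|^2+y_p^2+\sum_{j<m}u_j^2$ and the plant

$$y_p=\theta^\top\zeta+u_m+\xi_p,\qquad\theta\in\{\pm r/\sqrt q\}^q.$$

Omitting zero columns, define

$$\varphi(x)=N\left(\begin{bmatrix}\alpha I_q&0\\x^\top&1\end{bmatrix}\right)^2.$$

Write $R_\rho^\theta$ for the risk on plant $\theta$. Every controller satisfies

$$\varphi\big((\theta-\theta')/2\big)\le\tfrac12R_\rho^\theta(K)+\tfrac12R_\rho^{\theta'}(K).\tag{15}$$

To see this, note that the ball is invariant under $\xi_p\mapsto-\xi_p$ and that $u_m$ is the same function of $\zeta$ on both plants. Half the difference of $\theta^\top\zeta+u_m+\xi_p$ and $\theta'^\top\zeta+u_m-\xi_p$ equals $(\theta-\theta')^\top\zeta/2+\xi_p$. Convexity of the square gives (15).

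Taking $\theta'=\theta$ shows that $R_\rho^\star=\varphi(0)$, attained by $u_m=-\theta^\top\zeta$ with the other inputs zero. By (2), $R_\rho(K_0)=\varphi(\theta)\le4\varphi(0)$. The map in Assumption 1(ii) is an isometry, so the assumption holds with $b=q\alpha^2+2$.

Suppose that, for some $t\le3\varepsilon$,

$$\varphi(x)\le(1+\varepsilon)\varphi(0)\quad\Longrightarrow\quad\|x\|^2\le t.\tag{16}$$

Choose $r^2=16t/3\le1$. Let $\hat\theta$ be any parameter for which the returned controller is $(1+\varepsilon)$-optimal, if there is one. On success, (15) gives $\|\hat\theta-\theta\|^2\le4t=3r^2/4$. Proposition 5 with regressor $\zeta$ and $\mathcal E=q$ then yields $n\ge cq/t$. It remains to establish (16).

For $\alpha=0$ we have $\varphi(x)=(1+\rho)^2(1+\|x\|^2)$. Thus (16) holds with $t=\varepsilon$, and

$$n\ge c\,p/\varepsilon.$$

This also covers the radius term of $d(\varepsilon)$ when $\rho<4\sqrt q$.

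For $\rho\ge4\sqrt q$, put $\omega=4\sqrt q/\rho$ and $\alpha^2=1-\omega$. By Proposition 1, the maximizer for $\varphi(0)$ has $I+V_0=\operatorname{diag}(s_1I_q,s_2)$ with $1\le s_1=\gamma_0/(\gamma_0-\alpha^2)\le1/\omega$. Hence $qs_1^2\le\rho^2/16$. Since $\|V_0\|_F=\rho\ge4$, we get $\frac{15}{16}\rho^2\le s_2^2\le\frac{25}{16}\rho^2$. It follows that

$$\varphi(0)=q\alpha^2s_1^2+s_2^2\le2(s_2^2-s_1^2).$$

For $x\ne0$, the Gram matrix defining $\varphi(x)$ is orthogonally similar to the direct sum of $\alpha^2I_{q-1}$ and

$$\begin{bmatrix}\alpha^2+\|x\|^2&\|x\|\\\|x\|&1\end{bmatrix}.$$

This block has eigenvalues $1+\mu$ and $\alpha^2+\|x\|^2-\mu$, where $\mu\ge0$ and $\|x\|^2=\mu(\mu+\omega-\|x\|^2)$. Rotating $V_0$ into the eigenbasis gives

$$\varphi(x)\ge\varphi(0)+(s_2^2-s_1^2)\mu\ge(1+\mu/2)\varphi(0).$$

The hypothesis of (16) thus forces $\mu\le2\varepsilon$, and (16) holds with $t=2\varepsilon(2\varepsilon+\omega)$. Consequently,

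$$n\ge\frac c\varepsilon\min\{\rho\sqrt p,\ p/\varepsilon\}.$$

### C. Unknown input scale

Take $b=2$, the loss $y_p^2+\sum_{j<m}u_j^2$ and the plant

$$y_p=\xi_1+\lambda u_m+\xi_p,\qquad\lambda=\pm2^k,\qquad k=0,\dots,\lfloor\log_2\kappa\rfloor.$$

Here $R_\rho^\star=(1+\rho)^2$ is attained by $u_m=-y_1/\lambda$, and Assumption 1 holds. No controller is $(1+\varepsilon)$-optimal for both signs of $\lambda$. Indeed, the two outputs average to $\xi_1+\xi_p$, whose worst-case second moment is $2(1+\rho)^2$.

Let $v_i$ be the value of $\mathbb Eu_m^2$ for the $i$th chosen policy, which the learner can compute. Affordability implies $4^kv_i\le(2+\sqrt2)^2\le16$. For each $k$, stop the learner before the first rollout with $4^kv_i>16$. Successful runs for $\lambda=\pm2^k$ are unaffected.

The KL divergence from the stopped experiment at $\lambda=0$ to the one at $\lambda=\pm2^k$ is at most

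$$\tfrac12\,\mathbb E_{\lambda=0}\sum_{i=1}^n4^kv_i\,\mathbf 1\{4^kv_i\le16\},$$

where the expectation refers to the unstopped learner. Summing the geometric series over $k$ gives at most $11n$. Some $k$ therefore has divergence at most $11n/\log_2\kappa$. Correctness requires the laws for the two signs to be at total variation distance at least $0.8$. Pinsker's inequality gives $n\ge c\log\kappa$, which completes the proof of Theorem 1(b). ∎

## VI. Conclusion and Future Work

We determined the minimax rate for learning finite-horizon Wasserstein robust controllers of unknown linear systems under a cost budget. The leading term depends only on the dimensions, the radius and the accuracy, and it locates the transition from the $1/\varepsilon$ rate of nominal control to the $1/\varepsilon^2$ rate of $\mathcal H_\infty$ control. The same triangular error representation certifies the learned controller without a model.

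Several questions remain. The start-up term is not matched in its dimension factor, and Corollary 1 is not claimed to be sharp. Known low-order, time-invariant structure may reduce the dependence on the horizon. Constraints and receding-horizon implementations are natural next steps.

## References

[1] D. Herceg and D. Antunes, "Distributionally robust PAC-Bayesian control," arXiv:2604.10588, 2026.

[2] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, 2019.

[3] D. Herceg, "PAC-Bayesian certificates for quadratic closed-loop control," arXiv:2606.28281, 2026.

[4] Y. Luo, Y. Pu, J. H. Manton, and J. Zhu, "A PAC-Bayes approach for controlling unknown linear discrete-time systems," arXiv:2605.10493, 2026.

[5] F. Micheli, A. Tsiamis, and J. Lygeros, "Data-driven distributionally robust system level synthesis," arXiv:2405.18142, 2024.

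[6] A. Martin and G. Belgioioso, "The price of distributional robustness in linear quadratic control," arXiv:2609.17113, 2026.

[7] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[8] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[9] S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, "On the sample complexity of the linear quadratic regulator," *Found. Comput. Math.*, 2020.

[10] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[11] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[12] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *COLT*, 2022.

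[13] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[14] P. M. J. Van den Hof and R. J. P. Schrama, "Identification and control: Closed-loop issues," *Automatica*, 1995.

[15] V. Breschi, A. Chiuso, and S. Formentin, "Data-driven predictive control in a stochastic setting: A unified framework," *Automatica*, 2023.

[16] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[17] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," *NeurIPS*, 2007.

[18] D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh, "Wasserstein distributionally robust optimization: Theory and applications in machine learning," arXiv:1908.08729, 2019.

[19] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

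[21] A. Edelman and W. F. Mascarenhas, "On Parlett's matrix norm inequality for the Cholesky decomposition," *Numer. Linear Algebra Appl.*, 1995.

[22] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[23] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.
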